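# Where Strongly Pigou-Dalton Criteria Agree: Maximal Domains & Valuations beyond Matroid Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents have binary submodular (matroid rank) valuations, some allocation Lorenz dominates all others. It maximizes the total value, and among such allocations it is optimal under every symmetric strongly Pigou-Dalton criterion. We ask which other valuations have this property. A *domain* is a class of normalized monotone valuations closed under renaming and deleting items. It is *consistent* if each of its instances has a Lorenz dominant allocation.

Our main theorem lists all consistent domains that contain the binary additive valuations. Their members are matroid rank functions with two modifications, subject to explicit restrictions: a bonus for the first item, and items that are worthless until paired. The second modification admits complementary items and makes the common optimum NP-hard to find. We also characterize all consistent domains of binary valuations, and all consistent domains of submodular valuations. For lotteries we characterize all domains: dominant lotteries always exist if and only if the valuations are matroid rank functions composed with one common increasing concave function. In each of these four scenarios, if leximin maximizes the total value throughout the domain, then the domain is consistent.

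## 1 Introduction

There are many ways to measure the inequality of an allocation, and they usually select different allocations. Binary valuations provide a well-known exception. Aziz and Rey [1] proved that leximin and Nash welfare have the same optimums under binary additive valuations. Benabbou et al. [3] and Babaioff et al. [2] extended this to binary submodular valuations and to all strongly Pigou-Dalton (SPD) criteria. Zhu, Jin, Luo and Cao [15] described the common optimums through stable allocations and a layer partition. They also gave an example in which the agreement fails when divisible and indivisible items are mixed.

These results give sufficient conditions for the choice of criterion to be irrelevant. We look for conditions that are also necessary. The natural guess is that matroid rank functions form the largest such class containing the binary additive valuations. We show that this guess is right for lotteries and wrong for deterministic allocations, and we find every exception.

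We consider four scenarios.

- **BIN.** Indivisible items, and any domain of valuations with marginal gains in $\{0,1\}$.
- **SUB.** Indivisible items, and any domain of submodular valuations.
- **GEN.** Indivisible items, and any domain of monotone valuations that contains the binary additive ones.
- **LOT.** Lotteries over allocations, and any domain of monotone valuations.

Our results are as follows; see also Table 1.

(a) In BIN, a domain is consistent exactly when its valuations become matroid rank functions after being capped one unit below the largest value in the domain (Theorem 1). The last unit of value may depend on the bundle in an arbitrary way.

(b) In SUB, a domain is consistent exactly when each valuation is a function of a matroid rank, and a nonzero marginal gain at a lower value is never smaller than one at a higher value (Theorem 2).

(c) In GEN, a domain is consistent exactly when it consists of *extended rank valuations* and satisfies a gap condition (Theorem 3). This is our main result. For example, an agent who gets value 2 from a pair of items, and nothing from either alone, can join any matroid rank instance without destroying consistency. Any other positive value for the pair fails, and so does every agent who needs three items.

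(d) In LOT, a domain is consistent exactly when all its valuations have the form $g\circ r$, where $r$ is a matroid rank function and $g$ is one fixed increasing concave function (Theorem 4).

| Scenario | Members of a consistent domain | If the domain contains the binary additive valuations |
|---|---|---|
| BIN | matroid rank below the top value | matroid rank |
| SUB | $g_v\circ r_v$, with ordered steps | matroid rank with a first-item bonus |
| GEN | extended rank, with the gap condition | (assumed) |
| LOT | $g\circ r_v$, with a common concave $g$ | matroid rank |

*Table 1. The four characterizations.*

All necessity proofs compare only leximin with the sum of values. Hence, in these scenarios, the theorems also say exactly when there is no tradeoff between equality and efficiency.

**Related work.** The positive results for matroid rank valuations [2,3,15] belong to the theory of least majorized points of base polyhedra. That theory was developed by Fujishige [7], Dutta and Ray [5] and Tamir [13], and for integer points by Frank and Murota [6]. The sufficiency parts of Theorems 2 and 4 are short consequences of its ideas, and the contribution of those theorems is necessity. The rounding in Theorem 4 follows Halpern et al. [9], who treat binary additive valuations. To our knowledge, both directions of Theorem 3 are new. Its proof borrows from [3,15] the device of choosing two allocations with minimum symmetric difference.

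The closest converse we know is by Schoot Uiterkamp [12]. It characterizes submodular polyhedra among feasible sets of vectors by the existence of least majorized points under all shifts and scalings. We characterize valuations instead, and the agents' values cannot be shifted or scaled freely. Brandl et al. [4] give characterizations within the binary setting, whereas we vary the setting itself. The form of our question follows the maximal domain theorem of Gul and Stacchetti [8] for Walrasian equilibria.

## 2 Preliminaries

A *valuation* is a monotone function $v:2^E\to\mathbb R_+$ on a finite set $E$ with $v(\emptyset)=0$. Items outside $E$ are worthless to it. We write $S+e$ and $S-e$ for adding and removing an item. A valuation is *binary* if all its marginal gains are 0 or 1. Binary additive and binary submodular valuations are called **0/1-add** and **0/1-sub**.

The 0/1-sub valuations are the matroid rank functions. We use basic matroid theory [11], including the following form of the rank axioms. A binary valuation $r$ is a matroid rank function if and only if

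$$r(B+e)=r(B+f)=r(B)\ \Longrightarrow\ r(B+e+f)=r(B).\tag{R}$$

A *domain* $\mathcal V$ is a class of valuations closed under renaming items and under restriction to a subset of $E$. An *instance* has agents $[n]$, items $[m]$, and valuations $v_1,\dots,v_n\in\mathcal V$ on subsets of $[m]$. An *allocation* $\chi$ consists of disjoint bundles $\chi_1,\dots,\chi_n$, and may leave items unallocated. Its *profile* is $(v_1(\chi_1),\dots,v_n(\chi_n))$. It is *max-USW* if it maximizes the sum of the profile. It is *leximin* if it lexicographically maximizes the profile sorted in increasing order.

**Definition 1 (Dominance).** A profile $\mathbf p$ *dominates* $\mathbf q$ if, for every $k$, the sum of the $k$ smallest entries of $\mathbf p$ is at least that of $\mathbf q$. An allocation is *dominant* if its profile dominates the profile of every allocation.

It is classical [10] that $\mathbf p$ dominates $\mathbf q$ if and only if $\sum_i\varphi(p_i)\ge\sum_i\varphi(q_i)$ for all nondecreasing concave $\varphi$. It suffices to check $\varphi(x)=\min(x,T)$, and for integer profiles it suffices to take integer $T$.

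A symmetric criterion is *SPD* if it strictly prefers the result of moving value from a richer agent to a poorer one without reversing their order. A dominated profile with the same sum can be turned into the dominating one by finitely many such moves and a permutation [10]. So, when dominant allocations exist, they are leximin and max-USW, and they are exactly the optimums of every symmetric SPD criterion among the max-USW allocations.

**Definition 2 (Consistency).** A domain is *consistent* if every instance has a dominant allocation. It is *tradeoff-free* if, in every instance, the leximin allocations are max-USW.

Every consistent domain is tradeoff-free. Note that we compare all allocations, as in [2]. Restricting to max-USW allocations in advance is harmless for 0/1-sub valuations. For general valuations it often leaves a single profile, on which the criteria agree vacuously.

**Definition 3 (Steps).** A *step* of a domain is a pair $(a,b)=(v(B),v(B+e))$ with $a<b$, for some member $v$. Its *length* is $b-a$. Write $(a,b)\succeq(a',b')$ if $a\le a'$ and $b-a\ge b'-a'$.

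For $\sigma=(a,b)$, put $\varphi[\sigma]=\varphi(b)-\varphi(a)$. If $\sigma\succeq\tau$, then $\varphi[\sigma]\ge\varphi[\tau]\ge0$ for every nondecreasing concave $\varphi$.

Our test instances use copies of a valuation $v$ with a *private* set $B$. This means that the items of $B$ are renamed to new items that no other agent values, and all items not mentioned are deleted. By monotonicity we may assume that private items go to their owner.

A *guard of level $k$ on item $x$* is an agent who has value $k+1$ with $x$ and value $k$ without it. Such guards are available whenever $(k,k+1)$ is a step.

**Lemma 1.** Let $\mathcal V$ be tradeoff-free and let $v\in\mathcal V$.

1. If $(a,b)$ and $(a',b')$ are steps and $a<a'$, then $b-a\ge b'-a'$.
2. If $v(B+e)>v(B)$ and $v(B+f)>v(B)$, then $v(B+e)=v(B+f)$.
3. If $(k,k+1)$ is a step and $k>a$, then it is impossible that $v(B)=v(B+e)=v(B+f)=a$ and $v(B+e+f)=a+1$.

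*Proof.* 1. Let two agents realizing these steps compete for one item. The profile is $(b,a')$ or $(a,b')$. Leximin selects the first, so $b+a'\ge a+b'$.

2. Suppose $b_1=v(B+e)>b_2=v(B+f)>a=v(B)$. Take agents $0,\dots,N$, each a copy of $v$ with $B$ private, and shared items $x_0,\dots,x_N$. For agent $j$, item $x_j$ plays the role of $f$. For $j\ge1$, item $x_{j-1}$ plays the role of $e$. All agents exceed $a$ if and only if each agent $j$ receives $x_j$. So the leximin sum is $(N+1)b_2$. Giving $x_{j-1}$ to $j$ yields $a+Nb_1$, which is larger for large $N$.

3. Make $B$ private and put guards of level $k$ on $e$ and $f$. The minimum value exceeds $a$ exactly when the copy of $v$ receives both items. The leximin sum is therefore $a+1+2k$, while giving both items to the guards yields $a+2+2k$. ∎

## 3 Indivisible items and agents with binary valuations

**Theorem 1.** Let $\mathcal V$ be a domain of binary valuations, not all zero, and let $K\le\infty$ be the supremum of their values. The following are equivalent.

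1. $\mathcal V$ is consistent.
2. $\mathcal V$ is tradeoff-free.
3. For every $v\in\mathcal V$, the function $\min(v,K-1)$ is a matroid rank function.

*Proof.* (2 ⇒ 3). Suppose $\min(v,K-1)$ violates (R). Then $v(B)=v(B+e)=v(B+f)=a$ and $v(B+e+f)=a+1$ for some $a\le K-2$. Some member of $\mathcal V$ reaches the value $a+2$, so $(a+1,a+2)$ is a step. This contradicts Lemma 1(3).

(3 ⇒ 1). Let $W_k(\chi)=\sum_i\min(v_i(\chi_i),k)$, and choose $\chi$ to maximize $(W_m,W_{m-1},\dots,W_1)$ lexicographically. We show that $\chi$ maximizes every $W_k$. This is clear for $k\ge K$, where $W_k=W_m$.

Fix $k<K$ and let $P=\{i:v_i(\chi_i)\le k\}$. For $i\in P$, choose a basis $I_i$ of $\chi_i$ in the matroid with rank function $\min(v_i,k)$. The set $U=\bigcup_{i\in P}I_i$ is independent in the union of these matroids.

Suppose that $U+x$ is also independent for some $x\notin U$. Distribute $U+x$ among $P$ in independent bundles. The values in $P$ remain at most $k$, and their sum grows by 1. Outside $P$, only the holder of $x$ can lose value. She loses at most 1 and keeps at least $k$. So $W_k$ grows and no $W_{k'}$ with $k'>k$ decreases, a contradiction.

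Thus $U$ is a basis of the union. In every allocation, the agents of $P$ contribute at most $|U|$ to $W_k$, and each other agent contributes at most $k$. The allocation $\chi$ attains these bounds. ∎

## 4 Indivisible items and agents with submodular valuations

**Theorem 2.** For a domain $\mathcal V$ of submodular valuations, the following are equivalent.

1. $\mathcal V$ is consistent.
2. $\mathcal V$ is tradeoff-free.
3. Every $v\in\mathcal V$ equals $g_v\circ r_v$ for a matroid rank function $r_v$ and a strictly increasing function $g_v$, and the steps of $\mathcal V$ are totally ordered by $\succeq$.

We first set up a counting argument that Section 5 will reuse. Suppose each agent $i$ has a matroid $M_i$, a strictly increasing function $g_i$ with $g_i(0)=0$, and a family of independent sets called *clean* bundles. Suppose a clean bundle $S$ has value $g_i(|S|)$. An allocation is clean if all its bundles are.

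The *tokens* of agent $i$ are the pairs $(g_i(k-1),g_i(k))$ for $1\le k\le\operatorname{rank}M_i$. Assume that the distinct tokens of all agents form a chain $\sigma_1\succ\dots\succ\sigma_L$. In a clean allocation $\chi$, agent $i$ *owns* her first $|\chi_i|$ tokens. Let $N_\sigma(\chi)$ count the owned tokens that are $\succeq\sigma$, with multiplicity.

**Lemma 2.** If $\chi,\chi'$ are clean and $N_\sigma(\chi)\ge N_\sigma(\chi')$ for every token $\sigma$, then $\chi$ dominates $\chi'$.

*Proof.* Let $\varphi$ be nondecreasing and concave, and put $\varphi[\sigma_{L+1}]=0$. Then
$$\sum_i\varphi(v_i(\chi_i))=n\varphi(0)+\sum_{s=1}^L N_{\sigma_s}(\chi)\,\bigl(\varphi[\sigma_s]-\varphi[\sigma_{s+1}]\bigr),$$
and all coefficients are nonnegative. ∎

*Proof of Theorem 2.* (2 ⇒ 3). The steps are totally ordered by Lemma 1(1). Fix $v$ and put $\operatorname{cl}(S)=\{e:v(S+e)=v(S)\}$. Since $v$ is monotone and submodular, $\operatorname{cl}$ is a closure operator and $v(\operatorname{cl}(S))=v(S)$.

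Let $f\in\operatorname{cl}(S+e)\setminus\operatorname{cl}(S)$. Then $v(S+e)=v(S+e+f)\ge v(S+f)>v(S)$. Lemma 1(2) gives $v(S+f)=v(S+e+f)$, so $e\in\operatorname{cl}(S+f)$. Hence $\operatorname{cl}$ is the closure operator of a matroid.

Any two independent sets of equal size are connected by single exchanges, and by Lemma 1(2) each exchange preserves the value. Every set has the same value as its bases. So $v$ is a strictly increasing function of the rank.

(3 ⇒ 1). Call every independent set clean. Every allocation can be made clean without changing its profile. Let $\chi^*$ be a clean allocation that maximizes $(N_{\sigma_1},\dots,N_{\sigma_L})$ lexicographically. By Lemma 2, it suffices to refute $N_\sigma(\chi')>N_\sigma(\chi^*)$ for a token $\sigma$ and a clean $\chi'$.

Let $k_i$ be the number of tokens of agent $i$ that are $\succeq\sigma$. Call a clean allocation *trimmed* if each agent $i$ has at most $k_i$ items. Discarding excess items does not change $N_\tau$ for any $\tau\succeq\sigma$. In a trimmed allocation, $N_\sigma$ is the number of allocated items.

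Trim $\chi'$. Among the trimmed allocations with the same vector $(N_\tau)_{\tau\succeq\sigma}$ as $\chi^*$, choose $\chi$ to minimize the distance $\sum_i|\chi_i\triangle\chi'_i|$. Then:

> (∗) No trimmed allocation has a lexicographically larger vector than $\chi$, and none with the same vector is closer to $\chi'$.

Since $\chi'$ allocates more items than $\chi$, some item $x\in\chi'_j$ is unallocated in $\chi$.

*Case 1: $\chi_j+x$ is independent and $|\chi_j|<k_j$.* Giving $x$ to $j$ increases the vector, contradicting (∗).

*Case 2: otherwise.* There is an item $e\in\chi_j\setminus\chi'_j$ such that $\chi_j+x-e$ is independent. Indeed, if $\chi_j+x$ is dependent, then its circuit is not contained in $\chi'_j$. If it is independent, then $|\chi_j|=k_j\ge|\chi'_j|$, so $\chi_j\setminus\chi'_j$ is nonempty. Replacing $e$ by $x$ keeps the vector and reduces the distance, contradicting (∗). ∎

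## 5 Indivisible items and agents with arbitrary monotone valuations

We now drop submodularity. A *point* of a matroid is a parallel class of non-loop elements.

**Definition 4 (Extended rank valuations).** Take a matroid with rank function $r$, a real *entry value* $c\ge1$, and a set of points called *dormant*, such that

- at most one point is dormant if $c>1$;
- no point is dormant if the matroid has rank at most 1, and $c=1$ if it has rank 0.

The associated *extended rank valuation* is
$$v(S)=\begin{cases}0&\text{if } r(S)=0,\text{ or if } r(S)=1\text{ and } S\text{ meets a dormant point},\\ c-1+r(S)&\text{otherwise.}\end{cases}$$
Items in dormant points are called *dormant*, and the other non-loop items are called *good*.

The second restriction only removes redundant descriptions of the zero valuation.

**Example 1.** With $c=1$ and no dormant point, we obtain the 0/1-sub valuations. Now take the free matroid on $\{e,f\}$ and list the values of $\emptyset,\{e\},\{f\},\{e,f\}$. If both points are dormant, they are $0,0,0,2$, as for a pair of shoes. If only $f$ is dormant, they are $0,c,0,c+1$, as for a device and its accessory.

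**Theorem 3.** For a domain $\mathcal V$ containing all 0/1-add valuations, the following are equivalent.

1. $\mathcal V$ is consistent.
2. $\mathcal V$ is tradeoff-free.
3. Every member of $\mathcal V$ is an extended rank valuation, and the following *gap condition* holds: if a member with entry value $c$ has a dormant point, then no member has entry value strictly between $c$ and $c+1$.

### 5.1 Proof of necessity

Let $\mathcal V$ be tradeoff-free and contain the 0/1-add valuations. Then guards of every integer level $k\ge0$ are available. Fix $v\in\mathcal V$, and call a set *positive* if its value is positive.

**Lemma 3.** Every step has length at least 1. If $B$ is positive, then $S\mapsto v(B\cup S)-v(B)$ is a matroid rank function.

*Proof.* Apply Lemma 1(1) to a step $(a,b)$. Comparison with $(k,k+1)$ for $k>a$ gives $b-a\ge1$. If $a>0$, comparison with $(0,1)$ gives $b-a\le1$. So the stated function is binary, and it satisfies (R) by Lemma 1(3). ∎

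**Lemma 4.** Let $B$ and $S$ be disjoint, with $|S|\ge2$. Suppose $B\cup S$ is positive and $v((B\cup S)-x)=0$ for all $x\in S$. Then $|S|=2$, $v(B\cup S)=2$, and $v(B+y)\le1$ for every item $y$.

*Proof.* We use three instances, each containing a copy of $v$ with $B$ private.

First put a guard of level 1 on every item of $S$. Leximin gives all of $S$ to the copy. Comparing with the allocation that serves the guards gives $v(B\cup S)\ge|S|$.

Next put guards of level 0 on two items of $S$ and make the rest private. The leximin profile is $(0,1,1)$, so $v(B\cup S)\le2$. Hence $|S|=v(B\cup S)=2$.

The last claim is clear for $y\in B\cup S$. Otherwise, put guards of level 2 on both items of $S$ and a guard of level 1 on $y$. All four agents reach value 2 exactly when $y$ goes to its guard and $S$ goes to the copy. So the leximin sum is 8. Giving $y$ to the copy and $S$ to its guards yields $v(B+y)+7$. ∎

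Call an item *good* if it is positive on its own, *null* if all its marginal gains are zero, and *dormant* otherwise. By Lemmas 1(2) and 3, all good items have the same value $c\ge1$. Put $c=1$ if there are none.

By Lemma 4 with $B=\emptyset$, a minimal positive set is either a good item or a pair of value 2, and in the latter case $c=1$. Such a pair therefore has value $c+1$. Together with Lemma 3, this gives

$$v(S)\in\{c,\,c+1,\,\dots,\,c-1+|S|\}\quad\text{for every positive }S.\tag{1}$$

**Lemma 5.** If $v(B)=0$, then $v(B+e)\le c+1$.

*Proof.* Suppose $v(B+e)\ge c+2$. A minimal positive subset of $B+e$ contains $e$. By Lemma 3 we can extend it inside $B+e$, gaining 1 with each item. This yields $f,f'\in B$ with $v(\{e,f\})=c+1$ and $v(\{e,f,f'\})=c+2$. Also $v(\{f,f'\})=0$.

Let agent 1 be a copy of $v$ on $\{e,f,f'\}$. Let agent 2 be a copy with a private version of $f$, so that she has value $c+1$ with $e$ and 0 without it. Put guards of level $k\ge c+2$ on $f$ and $f'$.

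One of agents 1 and 2 always has value 0. By (1), the second smallest value reaches $c+2$ exactly when agent 1 receives all three items. So the leximin sum is $c+2+2k$. Serving agent 2 and the guards yields $c+3+2k$, a contradiction. ∎

**Lemma 6.** For every dormant item $d$, there is an item $y$ with $v(\{d,y\})=c+1$. Moreover, every positive set containing $d$ has value at least $c+1$.

*Proof.* Choose $S$ with $v(S+d)>v(S)$. If $v(S)=0$, then a minimal positive subset of $S+d$ contains $d$, and it is the required pair.

Otherwise, take a minimal positive set $S_0\subseteq S$. By Lemma 3, $v(S_0+d)=v(S_0)+1$. If $S_0$ is a single item, we are done. If $S_0=\{e,f\}$, then $v(\{d,e,f\})=c+2$. By Lemma 5, $\{d,e\}$ is positive. It is then a minimal positive pair and has value $c+1$.

A positive set containing $d$ contains either a pair of value $c+1$ or a good item $o$. In the second case, Lemma 1(2) with $B=\{d\}$ gives $v(\{d,o\})=v(\{d,y\})=c+1$. ∎

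*Proof of Theorem 3, (2 ⇒ 3).* Define
$$r(S)=\begin{cases}v(S)-c+1&\text{if } S\text{ is positive},\\ 1&\text{if } v(S)=0\text{ and } S\text{ contains a dormant item},\\ 0&\text{if all items of } S\text{ are null}.\end{cases}$$
By (1) and Lemmas 3 and 5, $r$ is a binary valuation.

We verify (R). It follows from Lemma 3 if $B$ is positive, and it is immediate if $r(B)=0$. Otherwise $v(B)=0$ and $B$ contains a dormant item $d$. By Lemma 6, $r(B+e)=r(B+f)=1$ implies $v(B+e)=v(B+f)=0$. If $B+e+f$ were positive, Lemma 4 would give $v(B+y)\le1$ for every $y$. This contradicts $v(\{d,y\})=c+1$ for the item $y$ of Lemma 6. Hence $r$ is a matroid rank function.

By Lemma 6, a good item and a dormant item are never parallel, and the matroid has rank at least 2 if a dormant item exists. Two non-parallel dormant items form a minimal positive pair, which forces $c=1$. Thus $v$ is an extended rank valuation.

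It remains to prove the gap condition. Suppose $v$ has a dormant item $d$, and another member has entry value $c'$ with $c<c'<c+1$. Since $c'>1$, that member has a good item. Take a copy of $v$ on $\{d,y\}$, with $y$ as in Lemma 6. Add an agent who values only $y$, at $c'$, and a guard of level $k\ge c+1$ on $d$.

One of the first two agents always has value 0. The second smallest value reaches $c+1$ exactly when the copy receives both items. So the leximin sum is $c+1+k$, which is less than the attainable sum $c'+k+1$. ∎

### 5.2 Proof of sufficiency

Fix an instance satisfying condition 3, with matroids $M_i$ and entry values $c_i$. Call a bundle *clean* if it is independent and is not a single dormant item. Every allocation can be made clean without changing its profile. An agent is *served* if her value is positive.

We use tokens with $g_i(k)=c_i-1+k$ for $k\ge1$. They form a chain. First come the tokens $(0,c)$, by decreasing $c$, and then the tokens $(a,a+1)$ with $a\ge1$, by increasing $a$. So Lemma 2 applies.

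In general, no allocation maximizes all the counts $N_\sigma$. For instance, one item can give either the token $(0,2)$ to one agent or the two tokens $(0,1),(1,2)$ to another. We therefore first settle the agents with entry value above 1. Each of them has at most one dormant point, which gives the following property.

> (†) An agent with $c_i>1$ is served if and only if she holds a good item. If her clean bundle contains exactly one good item, then replacing it by any other good item keeps the bundle clean and its value unchanged.

For each entry value $c>1$ in the instance, let $A_c=\{i:c_i\ge c\}$. The number of served agents in $A_c$ is $N_{(0,c)}$. By (†), its maximum is the size of a maximum matching between $A_c$ and good items. Call a clean allocation *regular* if it attains this maximum for every such $c$.

**Lemma 7.** Every allocation is dominated by a regular allocation.

*Proof.* Among the clean allocations dominating the given one, choose $\chi$ to maximize the numbers $N_{(0,c)}$, $c>1$, lexicographically in decreasing order of $c$. Suppose that some $N_{(0,c)}(\chi)$ is not maximum.

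Match each served agent of $A_c$ to a good item in her bundle. There is an augmenting path $\ell_0,x_1,\ell_1,\dots,\ell_{t-1},x_t$. Here $\ell_0\in A_c$ is unserved, $x_s$ is good for $\ell_{s-1}$, $x_s$ is matched to $\ell_s$ for $s<t$, and $x_t$ is unmatched. If some $\ell_s$ holds a second good item, cut the path at $x_s$ for the first such $s$, and rename this index $t$.

Move each $x_s$ to $\ell_{s-1}$. Agent $\ell_0$ rises from 0 to at least $c$. By (†), the exchanges of the intermediate agents do not affect their values. The only other effect is that the holder $\ell$ of $x_t$, if there is one, loses that item.

- If $\ell\in A_c$, she still holds a good item: her matched item, its replacement, or her second good item. So she stays served and loses 1.
- If $\ell\notin A_c$ and she has no dormant point, she loses at most $c_\ell<c$.
- If $\ell\notin A_c$ and she has a dormant point, she loses at most $c_\ell+1$, which is at most $c$ by the gap condition.

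In each case the lost step is $\preceq(0,c)$. After cleaning, the new allocation therefore dominates $\chi$. It serves $\ell_0$ and all previously served agents of $A_c$, contradicting the choice of $\chi$. ∎

*Proof of Theorem 3, (3 ⇒ 1).* Let $\chi^*$ be a clean allocation that maximizes $(N_{\sigma_1},\dots,N_{\sigma_L})$ lexicographically. Regular allocations exist by Lemma 7, so $\chi^*$ is regular. By Lemmas 2 and 7, it suffices to prove that
$$N_\sigma(\chi^*)\ge N_\sigma(\chi')$$
for every token $\sigma$ and every regular $\chi'$.

For $\sigma=(0,c)$ with $c>1$, equality holds by regularity. For $\sigma=(0,1)$, the inequality then follows from the choice of $\chi^*$. So suppose it fails for $\sigma=(a,a+1)$ with $a\ge1$.

Define $k_i$ and trimmed allocations as in the proof of Theorem 2. Trimming can preserve cleanness. Indeed, an agent with two dormant points has the tokens $(0,1),(1,2)\succeq\sigma$, so $k_i\ge2$. A served agent with $k_i=1$ therefore holds a good item, and we keep that item. Trimming also preserves regularity.

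Trim $\chi'$, and choose $\chi$ satisfying (∗) as before. Again some item $x\in\chi'_j$ is unallocated in $\chi$.

Cases 1 and 2 of the earlier proof give a contradiction unless the new bundle of $j$ is the single dormant item $x$. This cannot happen in Case 2. There, $\chi_j$ would be a single good item, so $\chi_j+x$ would be independent and $k_j=1$. Then $\chi'_j=\{x\}$ would not be clean. One case remains.

*Case 3: $\chi_j=\emptyset$ and $x$ is dormant for $j$.* Since $\chi'_j$ is clean, it contains another item $x_0$. In particular $k_j\ge2$, and $\{x,x_0\}$ is clean.

We build a sequence starting from $x_0$. Suppose that $x_s$ is, in $\chi$, the only good item held by an agent $\ell_s$ with $c_{\ell_s}>c_j$. Then let $x_{s+1}$ be a good item of $\ell_s$ in $\chi'_{\ell_s}$. Otherwise stop, and put $t=s$.

By induction, the agents $j,\ell_0,\ell_1,\dots$ are distinct, and so are the items $x,x_0,x_1,\dots$. Distinct items $x_s$ give distinct agents $\ell_s$, because each such agent holds only one good item. Distinct agents give distinct next items, because their bundles in $\chi'$ are disjoint. So the sequence is finite.

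We must check that $x_{s+1}$ exists, that is, that $\ell_s$ is served in $\chi'$. Suppose she is not, and let $c$ be the smallest entry value above $c_j$. Match $\ell_u$ to $x_u$ for $0\le u\le s$. Match every other agent of $A_c$ who is served in $\chi'$ to a good item of her bundle in $\chi'$. These items are distinct, since each $x_u$ belongs in $\chi'$ to $j\notin A_c$ or to $\ell_{u-1}$. The matching has size $N_{(0,c)}(\chi')+1$, which contradicts the regularity of $\chi'$.

Now modify $\chi$ as follows.

- Give $\{x,x_0\}$ to $j$.
- For each $s<t$, replace $x_s$ by $x_{s+1}$ in the bundle of $\ell_s$.
- If $x_t$ had a holder $\ell$, take it from her. If she is left with a single dormant item, discard that item too.

By (†), the result is clean and trimmed. Agent $j$ gains the tokens $(0,c_j)$ and $(c_j,c_j+1)$, and only $\ell$ can lose tokens. If $\ell$ does not exist or remains served, then no token starting at 0 is lost. The vector increases lexicographically, contradicting (∗).

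Hence $\ell$ becomes unserved. She is none of the agents $\ell_s$, since they all hold good items. The stopping rule then gives $c_\ell\le c_j$. Also $|\chi_\ell|\le2$, because independent sets of size at least 2 are clean.

If $c_\ell<c_j$, or if $c_\ell=c_j$ and $|\chi_\ell|=1$, the vector again increases. Otherwise $\ell$ loses exactly the two tokens that $j$ gains, and the vector is unchanged. In that case, consider the distance to $\chi'$. It falls by 2 at $j$ and at each $\ell_s$. It does not rise at $\ell$, because one of her two discarded items is $x_t\notin\chi'_\ell$. This contradicts (∗). ∎

### 5.3 Some consequences

**Corollary 1.** Among the consistent domains containing the 0/1-add valuations:

1. there is a largest one with integer values, consisting of all extended rank valuations with integer entry value;
2. there is a largest one with subadditive valuations, consisting of all extended rank valuations without dormant points;
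3. there is a largest one with binary valuations, consisting of all 0/1-sub valuations.

*Proof.* Each listed class is a domain and satisfies the gap condition. A dormant item $d$ has a partner $y$ with $v(\{d,y\})=c+1>v(\{d\})+v(\{y\})$. This violates subadditivity and gives a marginal gain of at least 2. Now apply Theorem 3. ∎

**Remark 1.** Two other features of 0/1-sub valuations do not survive in the larger domain. First, Zhu et al. [15] show that two optimal profiles have Chebyshev distance at most 1. Take three items and two agents with $v(S)=|S|$ for $|S|\ge2$, and $v(S)=0$ otherwise. Then $(3,0)$ and $(0,3)$ are both dominant. Second, dominant allocations can be found in polynomial time for 0/1-sub valuations [2]. For extended rank valuations this problem is NP-hard; see Appendix A.

## 6 Lotteries and agents with arbitrary monotone valuations

A *lottery* is a probability distribution over allocations, and its profile is the vector of expected values. Definitions 1 and 2 apply to lotteries in place of allocations. For additive valuations, this is the model of divisible items.

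**Theorem 4.** For any domain $\mathcal V$, the following are equivalent.

1. $\mathcal V$ is consistent for lotteries.
2. $\mathcal V$ is tradeoff-free for lotteries.
3. There is one strictly increasing concave function $g:\mathbb Z_+\to\mathbb R_+$ with $g(0)=0$ such that every $v\in\mathcal V$ equals $g\circ r_v$ for a matroid rank function $r_v$.

*Proof.* (2 ⇒ 3). We first show that any two steps satisfy
$$b-a>b'-a'\ \Longrightarrow\ b\le a'.\tag{2}$$
Let two agents realizing these steps compete for one item. Every max-USW lottery has profile $(b,a')$. If $a'<b$, then giving the item to the second agent with small probability raises the minimum. This proves (2).

By (2), at most one step starts at any given value. Put $g(0)=0$, and let $g(k+1)$ be the end of the step starting at $g(k)$, as long as such a step exists. By (2) again, the lengths do not increase. If the sequence ends, continue it linearly with its last slope, or with slope 1 if there are no steps.

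Adding items one at a time shows that each $v\in\mathcal V$ equals $g\circ r_v$ for a binary valuation $r_v$. Suppose that $r_v$ violates (R), so that $v(B)=v(B+e)=v(B+f)=a<b=v(B+e+f)$. Take three copies of $v$. The first has $B$ private and needs both $e$ and $f$. The second has $B+f$ private and needs $e$. The third has $B+e$ private and needs $f$.

Every max-USW lottery has profile $(a,b,b)$. Mixing it equally with $(b,a,a)$ gives everyone $(a+b)/2>a$, a contradiction.

(3 ⇒ 1). We use three known facts.

- By the matroid union theorem, the size vectors of allocations with independent bundles are the integer points of an integral polymatroid $P$ [11].
- Some point $x^*\in P$ dominates every point of $P$ [5,7,13].
- The intersection of $P$ with an integer box is an integral polytope [11].

Thus there is a lottery in which each agent $i$ has expected rank $x_i^*$, and her rank is always $\lfloor x_i^*\rfloor$ or $\lceil x_i^*\rceil$. Let $\bar g$ be the piecewise linear interpolation of $g$. Her expected value in this lottery is $\bar g(x_i^*)$.

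Any other lottery has an expected rank vector $x\in P$, and by concavity its profile satisfies $p_i\le\bar g(x_i)$. If $\varphi$ is nondecreasing and concave, then so is $\varphi\circ\bar g$. Hence
$$\sum_i\varphi(p_i)\le\sum_i\varphi(\bar g(x_i))\le\sum_i\varphi(\bar g(x_i^*)).$$
So the first lottery is dominant. ∎

**Corollary 2.** A domain containing the 0/1-add valuations is consistent for lotteries if and only if all its members are 0/1-sub.

*Proof.* The 0/1-add valuations force $g(k)=k$. ∎

## Summary

We characterized the domains that always admit a Lorenz dominant outcome in four scenarios. Among domains containing the binary additive valuations, matroid rank functions are exactly the limit for lotteries. For deterministic allocations, the limit is given by the extended rank valuations with the gap condition, which allow first-item bonuses and complementary pairs. In all four scenarios, agreement between leximin and utilitarian welfare throughout a domain implies agreement among all symmetric SPD criteria.

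One case is not classified here: deterministic allocations for domains that are neither binary nor submodular and that omit some binary additive valuations. Theorem 1 shows that bounded values can create further exceptions there.

## A Consistency does not imply tractability

**Proposition 1.** Finding a dominant allocation for extended rank valuations is NP-hard, even if all entry values are 1 and each agent values at most three items.

*Proof.* Satisfiability is NP-complete when each clause has at most three literals and each variable occurs at most three times [14]. After repeatedly eliminating pure literals, each variable has one literal that occurs exactly once, while its other literal occurs once or twice.

Create an item for each occurrence. For each clause, create a 0/1-add agent who likes the occurrences in that clause. For each variable, create an agent whose matroid is uniform of rank 2 on $\{o,d,d'\}$, with $d$ and $d'$ dormant. Here $o$ is the occurrence of the first literal, and $d,d'$ are the occurrences of the second. If the second literal occurs only once, let $d'$ be a private item.

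A variable agent is served exactly when she holds $o$ or both $d$ and $d'$. Given a satisfying assignment, give her the items of her false literal, and give each clause agent a true occurrence. Then everyone is served.

Conversely, suppose everyone is served. For each variable, declare false a literal whose occurrences are all held by the variable agent. Every clause agent then holds an occurrence of a true literal.

So the formula is satisfiable if and only if all agents can be served. A dominant allocation exists by Theorem 3, and it serves all agents whenever this is possible. ∎
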